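\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathcal X}\newcommand{\Y}{\mathcal Y}\newcommand{\T}{\mathcal T}
\newcommand{\cU}{\mathcal U}\newcommand{\W}{\mathcal W}\newcommand{\cH}{\mathcal H}
\newcommand{\A}{\mathbf A}\newcommand{\E}{\mathbf E}\newcommand{\D}{\boldsymbol\Delta}
\newcommand{\va}{\mathbf a}\newcommand{\vb}{\mathbf b}\newcommand{\ve}{\mathbf e}
\newcommand{\vu}{\mathbf u}\newcommand{\vv}{\mathbf v}\newcommand{\J}{\mathbf J}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\M}{\mathbb M}
\newcommand{\cp}[1]{[\![#1]\!]}\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

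\title{Group Sparse CP Decomposition with Diverging Components:\\
Generic Convergence of the Fitted Tensors and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The group sparse CP model of Wang, Bai, Chen and Zhao estimates the rank and the factors of a tensor together. Their convergence theorem for its double-loop block-coordinate algorithm assumes, in effect, bounded factors, and concludes that accumulation points are stationary. On an open set of data and initial points, however, the factors diverge. We analyze the algorithm with no assumption on the iterates. We use either a rescaled acceptance test, which agrees with the original one below an arbitrary threshold, or the original test with small extrapolation. For every tensor, the estimated rank is eventually constant, and the fitted tensors approach a set of stationary tensors on a border rank variety, in mean and at a polynomial rate. For almost every tensor and every initial point, this set is a single tensor, even if the factors diverge. It is the limit of the fitted tensors along a set of indices of density one, and of their running averages. Finally, we construct a $4\times4\times4\times2\times2$ tensor for which, from an open set of initial points, there is no limit along any set of density one. Thus ``almost every'' cannot be replaced by ``every''.
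\end{abstract}

\section{Introduction}\label{sec1}

A CANDECOMP/PARAFAC (CP) decomposition represents a tensor in $\R^{n_1\times\cdots\times n_N}$ as
\[
\cp{\A}=\sum_{j=1}^R\va_j^{(1)}\circ\cdots\circ\va_j^{(N)},\qquad \A=(\A^{(1)},\dots,\A^{(N)}),
\]
where $\va_j^{(i)}$ is the $j$-th column of $\A^{(i)}\in\R^{n_i\times R}$. The number of components is seldom known in applications such as chemometrics. Wang, Bai, Chen and Zhao \cite{WBCZ} expressed the CP rank through group sparsity and, for data $\X$ and $\lambda>0$, proposed the model
\begin{equation}\label{model}
\min_{\A}\ F(\A)=\tfrac12\|\X-\cp{\A}\|^2+\lambda\|\A^{(N)}\|_{2,0}
\quad\text{s.t.}\quad\|\va_j^{(i)}\|=1\ \ (i<N,\ j\le R).
\end{equation}
They solve it by a double-loop block-coordinate proximal gradient algorithm with extrapolation. Their convergence theorem \cite[Theorem 4.1]{WBCZ} states that accumulation points are stationary. It assumes that the block Lipschitz constants are bounded along the run, which for \eqref{model} means that the factors are bounded. Chen, Bai, Wei and Wang \cite{CBWW} recently obtained stationarity of limit points for incomplete tensors.

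For bounded runs of related methods, convergence of the whole sequence follows from the Kurdyka--{\L}ojasiewicz technique \cite{ABS,BST,XY}; see \cite{EHK} for alternating least squares. Without boundedness, this technique gives an alternative: the iterates converge or tend to infinity \cite{BP}. The second case matters for tensors. Best low-rank approximations can fail to exist on sets of positive measure \cite{dSL}, and minimizing sequences then have diverging components that nearly cancel \cite{KDS}. Existing convergence results for this case concern the \emph{direction} of the parameters. McClatchey \cite{McC} treats descent sequences under an additional condition on their directions of approach. Grandjean \cite{Gr} and Do, Jentzen and Kuckuck \cite{DJK} prove directional convergence of semialgebraic and definable gradient flows, respectively. The direction does not determine the fitted tensor $\cp{\A}$, which is what remains after the diverging parts have cancelled.

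This leaves a basic question: when the factors diverge, does the algorithm still compute a definite tensor? We show that it does for almost all data, but not for all data. Our contributions are as follows.
\begin{itemize}
\item We define stationary tensors, which include those reached only by diverging factors. For almost every $\X$, there are finitely many with a given number of components, and their distances to $\X$ are pairwise different (Theorem \ref{sard}).
\item We remove the boundedness assumption from the convergence theorem of \cite{WBCZ} for \eqref{model} and strengthen its conclusion (Theorem \ref{main}). For almost every $\X$, every run selects one stationary tensor. The fitted tensors approach it at a polynomial rate outside a polynomially sparse set of indices. The whole sequence of fitted tensors converges if this tensor is a local minimizer, or if the factors grow as $o(k^{1/3})$. Neither the model nor the column updates are altered.
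\item We prove that exceptional tensors exist (Theorem \ref{spiral}). In our example, the order of the column updates forces two pairs of diverging components to keep turning.
\end{itemize}

Section \ref{sec2} collects notation and tools. Section \ref{sec3} studies stationary tensors, and Section \ref{sec4} presents the algorithm and its convergence analysis. Section \ref{sec5} gives the counterexample, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

Let $\mathbb E=\R^{n_1\times\cdots\times n_N}$. Unmarked norms are Euclidean, $\Y_{(i)}$ is the mode-$i$ unfolding of $\Y$, and $\|\cdot\|_{2,0}$ counts nonzero columns. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

Let $\M_r$ be the analytic manifold of $r$-tuples $\cU=(\cU_1,\dots,\cU_r)$ of nonzero rank-one tensors, and put $\Sigma\cU=\sum_j\cU_j$. Let $\mathbb V_r$ be the closure of the set of tensors of rank at most $r$. Write $P_{\cU_j}$ for the orthogonal projection onto the tangent space of $\M_1$ at $\cU_j$. This space is spanned by the tensors obtained by changing one factor of $\cU_j$. Define
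\[
f(\cU)=\tfrac12\|\X-\Sigma\cU\|^2,\qquad
g(\cU,\Y)=\Big(\sum_j\|P_{\cU_j}\Y\|^2\Big)^{1/2},\qquad
\nu(\cU,\Y)=(1+\|\cU\|)\,g(\cU,\Y).
\]
We omit $\Y$ when $\Y=\X-\Sigma\cU$. Thus $g(\cU)$ is the norm of the gradient of $f$ on $\M_r$. The limiting subdifferential of the penalty at a zero column is the whole space. Hence a feasible $\A$ is stationary for \eqref{model} exactly when $g(\cU)=0$ for the tuple $\cU$ of its nonzero terms.

We use the following standard facts \cite{BCR,vdD,Loj}.
\begin{itemize}
\item[(S1)] A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[(S2)] A semialgebraic set is a finite disjoint union of cells, each semialgebraically $C^1$-diffeomorphic to a Euclidean space, on which finitely many given semialgebraic maps are $C^1$. Taking the closure preserves dimension.
\item[(S3)] If $h(s,t)$ is semialgebraic, then $h(\cdot,t)$ is piecewise $C^1$ and monotone, with a number of pieces bounded independently of $t$.
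\item[(S4)] A semialgebraic function of $t>0$ has a convergent Puiseux expansion near $0$, with finitely many negative powers.
\item[(S5)] Near a point $x^*$ of an analytic manifold, an analytic function $h$ satisfies $|h-h(x^*)|^\theta\le C\|\nabla h\|$ for some $\theta\in[\frac12,1)$.
\end{itemize}

\section{Stationary tensors of the regularized CP model}\label{sec3}

We first check that the constraints and the penalty in \eqref{model} do not prevent the degeneracy described by de Silva and Lim \cite{dSL}. In particular, the coercivity and solvability asserted in \cite[Proposition 1]{WBCZ} do not hold in general. Put
\[
\W=\ve_2\circ\ve_1\circ\ve_1+\ve_1\circ\ve_2\circ\ve_1+\ve_1\circ\ve_1\circ\ve_2 .
\]

\begin{proposition}\label{ill}
Let $R=2$ and $2\lambda<\zeta<\frac12$. For all $\X$ in a nonempty open subset of $\R^{2\times2\times2}$, the feasible sublevel set $\{F<\zeta\}$ is nonempty and contains no stationary point.
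\end{proposition}
\begin{proof}
Take $\X$ close to $\W-\mu\ve_2^{\circ3}$ with small $\mu>0$. The sublevel set is nonempty because $\W\in\mathbb V_2$. Each unfolding of $\W$ has singular values $\sqrt2$ and $1$. If $F(\A)<\zeta$, then $\|\W-\cp{\A}\|<1$, so all three factor matrices are invertible. The tangent spaces at the two terms then span $\mathbb E$, and stationarity would give $\X=\cp{\A}$. The determinant of the slice pencil of $\X$ would be a product of real linear forms. But it is close to the definite form $-\alpha^2-\mu\beta^2$.
\end{proof}

We therefore need a notion of stationarity that survives divergence. Let $\mathbb L_r\subset\mathbb E\times\mathbb E$ consist of the pairs $(\T,\Y)$ for which there are $\cU^q\in\M_r$ and $\Y^q\in\mathbb E$ with
\[
\Sigma\cU^q\to\T,\qquad\Y^q\to\Y,\qquad\nu(\cU^q,\Y^q)\to0 .
\]
This set is semialgebraic and independent of $\X$. We call the elements of
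\[
\Z_r(\X)=\{\T:(\T,\X-\T)\in\mathbb L_r\}\subset\mathbb V_r
\]
\emph{stationary tensors}. The weight $1+\|\cU\|$ comes from the theory of generalized critical values \cite{KOS}. A stationary point of \eqref{model} with $r$ nonzero terms clearly gives an element of $\Z_r(\X)$. The next result shows that the notion is a necessary optimality condition on all of $\mathbb V_r$.

\begin{proposition}\label{nec}
Every local minimizer $\T$ of $\|\X-\cdot\|$ on $\mathbb V_r$ belongs to $\Z_r(\X)$.
\end{proposition}
\begin{proof}
Choose a closed ball about $\T$ on which $\T$ is a minimizer. For $t>0$, minimize the coercive function
$f(\cU)+\frac12\|\Sigma\cU-\T\|^2+t\log(1+\|\cU\|^2)$
over tuples of tensors of rank at most one whose sum lies in this ball. As $t\to0$, the minimum tends to $\frac12\|\X-\T\|^2$, so the minimizers satisfy $\Sigma\cU^t\to\T$. Hence the ball constraint becomes inactive, and $\Y^t=\X+\T-2\Sigma\cU^t\to\X-\T$.

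If all terms are nonzero, then $P_{\cU_j^t}\Y^t=2t\,\cU_j^t/(1+\|\cU^t\|^2)$, so $\nu(\cU^t,\Y^t)\le4t$. If a term is zero, then $\Y^t$ is orthogonal to every rank-one tensor. So $\Y^t=0$, and we replace the zero terms by rank-one terms of norm $t$.
\end{proof}

The following lemma is the key geometric fact.

\begin{lemma}\label{iso}
Every semialgebraic $C^1$ curve $(\T(s),\Y(s))$ in $\mathbb L_r$ satisfies $\ip{\Y(s)}{\T'(s)}=0$.
\end{lemma}
\begin{proof}
Otherwise, after restriction and reparametrization, $\ip{\Y}{\T'}\ge c_0>0$ on $[0,1]$. For $t>0$, consider the nonempty sets
\[
\mathbb K(s,t)=\{(\cU,\widetilde\Y):\|\Sigma\cU-\T(s)\|+\|\widetilde\Y-\Y(s)\|+\nu(\cU,\widetilde\Y)<t\}.
\]
For fixed $t$, a given pair belongs to $\mathbb K(s,t)$ for an open set of $s$. By compactness, $\sup_s\inf_{\mathbb K(s,t)}\|\cU\|$ is finite. By (S4), it is less than $t^{-p}$ for some $p>0$ and all small $t$. Using (S1), select $(\cU,\widetilde\Y)(s,t)\in\mathbb K(s,t)$ with $\|\cU\|\le t^{-p}$.

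By (S3), there is $c_1>0$ such that, for each small $t$, all coordinates of $\cU(\cdot,t)$ and $\Sigma\cU(\cdot,t)$ are $C^1$ and monotone on a compact interval $I_t$ of length $c_1$. Summing over the coordinates $u$ of $\cU$, we get
\[
\Big|\int_{I_t}\ip{\widetilde\Y}{\partial_s\Sigma\cU}\,ds\Big|
\le t\int_{I_t}\frac{\|\partial_s\cU\|}{1+\|\cU\|}\,ds
\le t\sum_u\int_{I_t}\frac{|\partial_su|}{1+|u|}\,ds\le Ct\log\frac1t .
\]
On the other hand, the coordinates of $\Sigma\cU$ are bounded and monotone, so their variation on $I_t$ is bounded. Replacing $\widetilde\Y$ by $\Y$ therefore changes the integral by $O(t)$. By integration by parts, replacing $\Sigma\cU$ by $\T$ then changes it by $O(t)$ as well. The integral is thus at least $c_0c_1-O(t)$, a contradiction.
\end{proof}

\begin{theorem}\label{sard}
\begin{itemize}
\item[(i)] There is a finite partition of $\mathbb V_r$ into $C^1$ manifolds, independent of $\X$, such that each $\T\in\Z_r(\X)$ is a critical point of $\|\X-\cdot\|^2$ on the manifold containing it.
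\item[(ii)] For every $\X$, the function $\|\X-\cdot\|$ takes finitely many values on $\Z_r(\X)$.
\item[(iii)] There is a closed semialgebraic set $\mathbb B\subset\mathbb E$ of positive codimension, depending only on $n_1,\dots,n_N$ and $R$, such that for $\X\notin\mathbb B$ and $r\le R$ this function is injective on $\Z_r(\X)$. In particular, $\Z_r(\X)$ is then finite.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Decompose $\mathbb V_r$ into cells. In a cell, consider the points $\T$ admitting a pair $(\T,\Y)\in\mathbb L_r$ with $\Y$ not normal to the cell. If they had nonempty relative interior, (S1) and (S2) would give a $C^1$ choice of such $\Y$ on a relatively open set, contradicting Lemma \ref{iso}. So their closure in the cell has smaller dimension. Remove it, decompose it into cells, and repeat.

(ii) By Lemma \ref{iso}, $\|\X-\T\|^2$ is constant along semialgebraic $C^1$ curves in $\Z_r(\X)$. Hence it is constant on each of the finitely many cells of this set.

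(iii) The set of $\X$ for which injectivity fails is semialgebraic, so it suffices to show that it has empty interior. Otherwise, on some open set there are semialgebraic $C^1$ selections $\T_1(\X)\ne\T_2(\X)$ from $\Z_r(\X)$ with a common value $v(\X)=\frac12\|\X-\T_i(\X)\|^2$. For every direction $\cH$, Lemma \ref{iso} gives
\[
Dv(\X)[\cH]=\ip{\X-\T_i}{\cH-D\T_i[\cH]}=\ip{\X-\T_i}{\cH}.
\]
Thus $\T_1=\X-\nabla v=\T_2$, a contradiction.
\end{proof}

\begin{remark}
Part (ii) is a variant of the Sard theorem of \cite{KOS}. For ordinary critical points of the distance to a variety, generic finiteness is well known \cite{DHOST}. Differentiating the distance is the usual way to prove generic uniqueness of nearest points \cite{FS}. Lemma \ref{iso} makes these arguments available at infinity.
\end{remark}

We also need two error bounds. The first is a version on $\M_r$ of the Bochnak--{\L}ojasiewicz inequality at infinity \cite{DG}.

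\begin{lemma}\label{eb}
Suppose that $\Z=\{\T\in\Z_r(\X):\frac12\|\X-\T\|^2=v\}$ is nonempty. There are $C,t_0>0$ and $\alpha\in(0,1]$ such that, whenever $0\le f(\cU)-v\le t_0$,
\[
f(\cU)-v\le C\nu(\cU),\qquad\dist(\Sigma\cU,\Z)\le C\nu(\cU)^\alpha .
\]
\end{lemma}
\begin{proof}
If the first bound fails for all $C,t_0$, then (S4) gives $\inf\{\nu(\cU):f(\cU)=v+t\}=o(t)$. By (S1), there is a semialgebraic curve with $f(\cU(t))=v+t$ and $\nu(\cU(t))=o(t)$. Its Puiseux expansion gives $t\|\cU'\|\le C\|\cU\|$. Hence $1\le g(\cU)\|\cU'\|\le C\nu(\cU)/t\to0$, which is absurd.

Next, let $\psi(t)$ be the supremum of $\dist(\Sigma\cU,\Z)$ subject to $0\le f(\cU)-v\le t_0$ and $\nu(\cU)\le t$, with $\sup\emptyset=0$. It is bounded and semialgebraic. By the first bound and the definition of $\Z$, it tends to $0$ as $t\to0$. Now (S4) gives $\psi(t)\le Ct^\alpha$.
\end{proof}

\section{The double-loop block-coordinate algorithm}\label{sec4}

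\subsection{The algorithm and its acceptance test}

We recall the column update of \cite{WBCZ}. Fix $\varepsilon>0$. To update a column $\va=\va_j^{(i)}$, let $\mathbf d$ be the Kronecker product of the $j$-th columns of the other, frozen, blocks. Let $l=\|\mathbf d\|^2$, let $\Y$ be the current residual, and put
\begin{equation}\label{upd}
\vv=\va+\Y_{(i)}\mathbf d/(\varepsilon+l).
\end{equation}
For $i<N$, the new column is $\va^+=\vv/\|\vv\|$, or any unit vector if $\vv=0$. For $i=N$, it is $\vv$ if $\|\vv\|^2>2\lambda/(\varepsilon+l)$ and $0$ if the reverse inequality holds, with either choice at equality. A \emph{cycle} updates the columns $j=1,\dots,R$ of one block in this order.

Call $\rho_j^k=\|\va_j^{(N),k}\|$ the \emph{weights} at iteration $k$. For $B\in(0,\infty]$, define
\[
\|\mathbf H\|_{k,B}^2=\sum_{j=1}^R\Big(\max\{1,\rho_j^k/B\}^2\sum_{i<N}\|\mathbf h_j^{(i)}\|^2+\|\mathbf h_j^{(N)}\|^2\Big).
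\]

\begin{algorithm}[ht]
\caption{The double-loop algorithm of \cite{WBCZ}, with a threshold $B$ in the acceptance test}\label{alg}
Choose a feasible $\A^0=\overline\A^0$, numbers $\varepsilon,\tau>0$, integers $m_i\ge1$, and $w_k\in[0,\gamma]$ with $\gamma<1$. For $k=0,1,\dots$:
\begin{enumerate}
\item \emph{Trial sweep.} For $i=1,\dots,N$, obtain $\A^{(i),k+1}$ from $\A^{(i),k}$ by $m_i$ cycles. Freeze the blocks $i'<i$ at $\overline\A^{(i'),k+1}$ and the blocks $i'>i$ at $\overline\A^{(i'),k}$. After the cycles, set
$\overline\A^{(i),k+1}=\A^{(i),k+1}+w_k(\A^{(i),k+1}-\overline\A^{(i),k})$.
\item \emph{Plain sweep.} If $F(\A^{k+1})>F(\A^k)-\frac\tau2\|\A^{k+1}-\A^k\|_{k,B}^2$, discard the trial sweep. Redo it with the blocks frozen at $\A^{(i'),k+1}$ for $i'<i$ and at $\A^{(i'),k}$ for $i'>i$.
\end{enumerate}
\end{algorithm}

\begin{remark}\label{contain}
The algorithm of \cite{WBCZ} has $B=\infty$. The Lipschitz constant of the first block is at least $\max_j(\rho_j^k)^2$, so \cite[Assumption 4.1(iii)]{WBCZ} bounds the weights by some finite $B$. The same iterates then form a run of Algorithm \ref{alg} with that $B$. Our results for finite $B$ therefore include every run on \eqref{model}, from a feasible point, that is covered by \cite[Theorem 4.1]{WBCZ}.
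\end{remark}

\subsection{Convergence analysis}

Write $\|\cdot\|_k=\|\cdot\|_{k,1}$ and
\[
\T^k=\cp{\A^k},\quad\D^k=\A^{k+1}-\A^k,\quad\E^k=\overline\A^k-\A^k,\quad
p_k=\|\D^k\|_k,\quad q_k=\|\E^k\|_k,\quad\eta_k=p_k+q_k .
\]
Since $\E^{k+1}=w_k(\D^k-\E^k)$ and $\|\cdot\|_{k+1}\le(1+p_k)\|\cdot\|_k$, we have
\begin{equation}\label{mem}
q_{k+1}\le\gamma(1+p_k)(p_k+q_k).
\end{equation}
A column update with $i=N$ minimizes the block objective plus $\frac\varepsilon2\|\cdot-\va\|^2$. It therefore lowers the block objective by at least $\frac\varepsilon2\|\va^+-\va\|^2$. For $i<N$, the identity $\ip{\va^+}{\va^+-\va}=-\ip{\va}{\va^+-\va}=\frac12\|\va^+-\va\|^2$ shows that the decrease equals
\begin{equation}\label{col}
\ip{\Y_{(i)}\mathbf d}{\va^+-\va}-\tfrac l2\|\va^+-\va\|^2=\tfrac12\big(\varepsilon+(\varepsilon+l)\|\vv\|\big)\|\va^+-\va\|^2 .
\end{equation}
Together with the acceptance test, this shows that $F(\A^k)$ decreases to a limit $F_\infty$. In particular, $\{\T^k\}$ is bounded.

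At iteration $k$ we use \emph{scaled coordinates}: the $j$-th column of each block $i<N$ is multiplied by $\omega_j=\max\{1,\rho_j^k\}$. Then $\|\cdot\|_k$ is Euclidean, and the constraints are spheres of radius at least one. Two facts hold uniformly in $k$.
\begin{itemize}
\item[(a)] The increments of the rank-one terms, and the least squares loss, are polynomials with bounded coefficients in the scaled displacement from $\A^k$. Indeed, a nonconstant monomial of the $j$-th term that contains $\va_j^{(N),k}$ also contains a factor $1/\omega_j$, and $\|\X-\T^k\|^2\le2F(\A^0)$.
\item[(b)] Suppose that a block starts with bounded objective, that its frozen columns in modes below $N$ have norms in $[\frac12,\frac32]$, and that the last block, if frozen, is within $\frac12$ of $\A^{(N),k}$. Then $\varepsilon+l\asymp\omega_j^2$ for $i<N$, and $\varepsilon+l\asymp1$ for $i=N$. So each column update is a scaled proximal gradient step with step size $\asymp1$. It lowers the block objective by at least $c$ times its squared scaled length. For $i<N$, this follows from \eqref{col} and $(\varepsilon+l)\|\vv\|\ge\max\{0,\,l-\|\Y\|\sqrt l\}$.
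\end{itemize}

\begin{lemma}\label{desc}
There is $\gamma_0>0$, depending only on $F(\A^0)$, the dimensions, $R$, $\lambda$, $\varepsilon$ and the $m_i$, with the following property. If $B<\infty$ or $\gamma\le\gamma_0$, then for some $\kappa>0$ the numbers $\delta_k=F(\A^k)-F_\infty+\kappa q_k^2$ satisfy
\begin{equation}\label{lyap}
\delta_k-\delta_{k+1}\ge c\eta_k^2\qquad\text{for all large }k.
\end{equation}
In particular, $\sum_k\eta_k^2<\infty$ and $\delta_k\to0$.
\end{lemma}
\begin{proof}
By (b), a plain sweep satisfies
\begin{equation}\label{suff}
F(\A^k)-F(\A^{k+1})\ge cp_k^2 .
\end{equation}
If $B<\infty$, the test enforces \eqref{suff} for accepted trial sweeps too. Then $p_k\to0$. By \eqref{mem} and convexity, $q_{k+1}^2\le\gamma'q_k^2+p_k^2/(1-\gamma')$ for a fixed $\gamma'\in(\gamma,1)$ and large $k$. A small $\kappa$ gives \eqref{lyap}.

Now let $B=\infty$, and suppose that $q_k\le\frac12$. We bound the displacements in the trial sweep by induction on $i$. If those of the earlier blocks are bounded, then for small $\gamma$ their extrapolation terms have scaled norm at most $\frac12$. By (a), block $i$ starts with bounded objective. By (b), its displacement is bounded. The bounds do not depend on $k$ or on the small number $\gamma$. Together with \eqref{suff} for plain sweeps, this gives $p_k\le C$ and $q_{k+1}\le C\gamma\eta_k\le\frac12$. Since $q_0=0$, these bounds hold for all $k$.

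In an accepted sweep, the frozen blocks differ from the unextrapolated ones by $O(q_k+\gamma p_k)$. By (a), exchanging them changes the decrease in each block by $O(p_k(q_k+\gamma p_k))$. For small $\gamma$, (b) therefore gives $F(\A^k)-F(\A^{k+1})\ge cp_k^2-C_1q_k^2$ for both kinds of sweep. Take $\kappa=2C_1$, use $q_{k+1}\le C\gamma\eta_k$, and decrease $\gamma_0$ if necessary.
\end{proof}

The next lemma includes the support identification of \cite[Theorem 4.2]{WBCZ}, without its hypothesis that the factors converge.

\begin{lemma}\label{grad}
Suppose that $B<\infty$ or $\gamma\le\gamma_0$. For large $k$, the support of $\A^{(N),k}$ is constant, of size $r$ say, and the nonzero weights are bounded away from zero. The tuple $\cU^k\in\M_r$ of nonzero terms satisfies
\[
g(\cU^k)\le C\eta_k,\qquad\|\cU^{k+1}-\cU^k\|\le C\eta_k .
\]
Moreover, every column update in the sweep that produces $\A^{k+1}$ has scaled length $O(\eta_k)$.
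\end{lemma}
\begin{proof}
The frozen blocks of this sweep are within scaled distance $O(\eta_k)$ of those of $\A^k$. So (b) applies for large $k$, and $l\le2$ in the last block. Every nonzero weight is then at least $\rho_0=\sqrt{2\lambda/(\varepsilon+2)}$. Since $p_k\to0$, the support stabilizes. The bound on $\cU^{k+1}-\cU^k$ follows from (a).

Fix a block, and let $L^2$ be the sum of the squared scaled lengths of its column updates. The penalty has the same value before and after its cycles. Hence (a) and (b) give $L^2=O(\eta_k)$. Thus $L<\rho_0$ eventually, and the support does not change inside the cycles either.

Let $\mathbf G$ be the scaled gradient of the loss in this block at the start of its cycles. Project it onto the tangent spaces of the spheres if $i<N$, and restrict it to the support if $i=N$. For $i<N$, the vector $\vv$ in \eqref{upd} is parallel to $\va^+$. So the component of the current scaled gradient orthogonal to $\va^+$ is at most $C$ times the scaled step. For a nonzero column with $i=N$, the same bound holds for its whole gradient. Applying this in the first cycle and using (a), we get $\|\mathbf G\|\le CL$.

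The normal component of a chord of one of the spheres is at most its squared length. Taylor's formula and (b) now give
\[
cL^2\le\|\mathbf G\|p_k+Cp_k^2\le CLp_k+Cp_k^2 .
\]
Hence $L$ and $\|\mathbf G\|$ are $O(p_k)$. Moving the frozen blocks to $\A^k$ changes $\mathbf G$ by $O(\eta_k)$. Finally, $\rho_j^k/\omega_j\ge\min\{1,\rho_0\}$ on the support, so these block gradients together bound $g(\cU^k)$ up to a constant.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\X$ be any tensor, and consider any run of Algorithm \ref{alg} with $B<\infty$ or $\gamma\le\gamma_0$. Let $r$ be the final number of nonzero terms, and put
\[
\Z=\{\T\in\Z_r(\X):\|\X-\T\|=\lim_k\|\X-\T^k\|\}.
\]
\begin{itemize}
\item[(i)] Either $\A^k$ converges to a stationary point of \eqref{model}, or $\|\A^{(N),k}\|\to\infty$.
\item[(ii)] In both cases $\Z$ is nonempty. There are $C>0$ and $\beta\in(0,1)$, depending on the run, such that for all $K\ge1$,
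\[
\frac1K\sum_{k=1}^K\dist(\T^k,\Z)\le CK^{-\beta},\qquad\|\A^{(N),K}\|\le CK^{(1-\beta)/2}.
\]
Also, $\dist(\T^k,\Z)\le Ck^{-\beta}$ whenever $\eta_k=\min_{j\le k}\eta_j$. This covers the first index at which $\eta_k$ falls below any given tolerance.
\item[(iii)] If $\X$ lies outside the null set $\mathbb B$ of Theorem \ref{sard}, then $\Z$ is a single tensor $\T^*$. The running averages of $\T^k$ converge to $\T^*$ at the rate $O(K^{-\beta})$, and $\|\T^k-\T^*\|\le k^{-\beta/2}$ for all but $O(K^{1-\beta/2})$ of the indices $k\le K$.
\item[(iv)] In the setting of (iii), the whole sequence $\T^k$ converges to $\T^*$ if $\T^*$ is a local minimizer of $\|\X-\cdot\|$ on $\mathbb V_r$, or if $\|\A^{(N),k}\|=o(k^{1/3})$.
\end{itemize}
\end{theorem}

\begin{proof}
All estimates are for large indices. Put $\ell_k=1+\sum_{j<k}\eta_j$ and $\nu_k=\nu(\cU^k)$. Lemma \ref{grad} gives $\|\A^{(N),k}\|=\|\cU^k\|\le C\ell_k$ and $\nu_k\le C\ell_k\eta_k$.

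(i) This part is the standard argument of \cite{ABS}. If $\|\cU^k\|\not\to\infty$, then $\cU^k$ has an accumulation point $\cU^*\in\M_r$. By (S5), $\delta_k^\theta\le C\eta_k$ whenever $\cU^k$ lies in a certain neighborhood of $\cU^*$. There, \eqref{lyap} and concavity give $\eta_k\le C(\delta_k^{1-\theta}-\delta_{k+1}^{1-\theta})$. Start from an index at which $\cU^k$ is close to $\cU^*$ and $\delta_k$ is small. Summation shows that the sequence stays in the neighborhood and that $\sum_k\eta_k<\infty$. So $\A^k$ converges, and $g(\cU^*)=0$.

(ii) Square summability gives $\ell_k=o(\sqrt k)$ and $\liminf k\eta_k^2=0$. Hence $\liminf\nu_k=0$, and $\Z\ne\emptyset$. Lemma \ref{eb} yields
\begin{equation}\label{bl}
\delta_k\le C(1+\|\cU^k\|)\eta_k\le C\ell_k\eta_k,\qquad\dist(\T^k,\Z)\le C\nu_k^\alpha .
\end{equation}
By \eqref{lyap}, there is $a>0$ with
\[
\delta_{k+1}\le\delta_k(1-a\eta_k/\ell_k)\le\delta_k(\ell_k/\ell_{k+1})^a .
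\]
Thus $\delta_k\le C\ell_k^{-a}$. Inserting this in \eqref{bl} and \eqref{lyap} gives $\delta_k-\delta_{k+1}\ge c\delta_k^{2+2/a}$. Therefore $\delta_k\le Ck^{-b}$ with $b=a/(a+2)$.

It follows that $\sum_{K\le k\le2K}\eta_k^2\le CK^{-b}$. The Cauchy--Schwarz inequality and dyadic summation give $\ell_K\le CK^{(1-b)/2}$. Consequently,
\[
\frac1K\sum_{K\le k\le2K}\nu_k^2\le CK^{-2b}.
\]
H\"older's inequality, \eqref{bl} and another dyadic summation prove the mean bound with $\beta=\alpha b$. If $\eta_k=\min_{j\le k}\eta_j$, then averaging over $k/2\le j\le k$ gives $\eta_k^2\le Ck^{-1-b}$. So $\nu_k\le Ck^{-b}$, and \eqref{bl} applies.

(iii) Theorem \ref{sard}(iii) shows that $\Z$ is a singleton. The other claims follow from (ii) by the triangle and Markov inequalities.

(iv) Suppose that $\T^*$ is a local minimizer. Every nearby point of $\mathbb V_r$ at the same distance from $\X$ is also a local minimizer, and so equals $\T^*$ by Proposition \ref{nec}. Thus $\T^*$ is isolated in the set of accumulation points of $\T^k$. This set is connected, because the sequence is bounded and its steps tend to zero. Hence $\T^k\to\T^*$.

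Suppose instead that $L_k=1+\|\cU^k\|=o(k^{1/3})$. From \eqref{lyap} and \eqref{bl} we get $\delta_j-\delta_{j+1}\ge c\delta_j^2/L_j^2$. Hence $\delta_k\le C\max_{j\le k}L_j^2/k$, and $L_k\delta_k\to0$.

Fix $\xi>0$ and assume that $\|\T^k-\T^*\|>2\xi$. Let $k'>k$ be the first index with $\|\T^{k'}-\T^*\|\le\xi$; it exists by (iii). For $k\le j<k'$, \eqref{bl} gives $L_j\eta_j\ge c$, with constants now depending on $\xi$. Therefore $\sum_{k\le j<k'}\eta_j/L_j\le C\sum_{j\ge k}\eta_j^2\le C\delta_k$. Since $L_{j+1}\le L_j(1+C\eta_j/L_j)$, we have $L_j\le2L_k$ in this range. It follows that
\[
\xi\le C\sum_{k\le j<k'}\eta_j\le CL_k\delta_k,
\]
which is impossible for large $k$.
\end{proof}

\begin{remark}
In the setting of Proposition \ref{ill}, every run covered by Theorem \ref{main} with $F(\A^0)<\zeta$ falls in the second case of (i). A theorem about accumulation points of the factors says nothing on this open set of data and initial points.
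\end{remark}

\section{A tensor for which the fitted tensors have no limit}\label{sec5}

We now show that Theorem \ref{main}(iii) needs an exceptional set, even when the growth condition in (iv) holds.

\begin{theorem}\label{spiral}
There is $\X\in\R^{4\times4\times4\times2\times2}$ with the following property. Let $R=4$, and fix any $\lambda,\varepsilon,\tau>0$, $m_i\ge1$, $\gamma<1$ and $B<\infty$. For all $\A^0$ in a nonempty relatively open subset of the feasible set, the weights tend to infinity and are $O(k^{1/4})$, and $\T^k$ does not converge along any set of indices of density one.
\end{theorem}

\subsection{Construction}

Regard $\ve_1,\ve_2$ as vectors in $\R^4$, spanning a plane $\mathbb P$. Let $\mathbf I$ be the $2\times2$ identity and $\J$ the rotation of $\R^2$ by a right angle. For small $\mu,t>0$, put
\[
\mathbf Q_t=\begin{pmatrix}t\mathbf I&-\sqrt{1-t^2}\,\mathbf I\\ \sqrt{1-t^2}\,\mathbf I&t\mathbf I\end{pmatrix},\qquad
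\X_1=(\W-\mu\ve_2^{\circ3})\circ\mathbf I,\qquad\X=\X_1+Q\X_1 .
\]
Here $Q$ is the orthogonal operator that applies $\mathbf Q_t$ in modes $1,2,3$ and $\J$ in mode $5$. For $i=4,5$, let $\Omega_i$ be the skew operator that applies $\J$ in mode $i$. Since $\J+\J^\top=0$ and $Q$ commutes with $\Omega_i$,
\begin{equation}\label{sym}
(\Omega_4+\Omega_5)\X=0 .
\end{equation}

We introduce coordinates for a pair of nearly cancelling terms. Let $z=(\va_i,\vb_i)_{i\le5}$, where all $\va_i$ are unit vectors and $\vb_i\perp\va_i$ for $i\le4$. For $s>0$, set
\[
\cU_\pm(z,s)=\pm\frac1{2\sqrt s}(\va_1\pm\sqrt s\,\vb_1)\circ\cdots\circ(\va_5\pm\sqrt s\,\vb_5),\qquad\T(z,s)=\cU_++\cU_- .
\]
The sum $\T(z,s)$ is a polynomial in $(z,s)$. The map $\vb\mapsto\T(z,0)=\sum_i\va_1\circ\cdots\circ\vb_i\circ\cdots\circ\va_5$ is a linear isometry onto the tangent space at $\mathcal A=\va_1\circ\cdots\circ\va_5$.

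Normalize the first four factors of $\cU_\pm$, absorb the scalars into the fifth, and call the resulting columns $\va_i^\pm$. With $\varpi=\prod_{i\le4}\frac12\|\va_i^++\va_i^-\|$, the inverse formulas are
\begin{equation}\label{inv}
(\va_i,\sqrt s\,\vb_i)=\frac{(\va_i^++\va_i^-,\ \va_i^+-\va_i^-)}{\|\va_i^++\va_i^-\|}\ \ (i\le4),\qquad
\Big(\frac{\va_5}{\sqrt s},\vb_5\Big)=\varpi\,(\va_5^+-\va_5^-,\ \va_5^++\va_5^-).
\end{equation}
So $(z,s)$ parametrizes an open set of feasible columns. For bounded $z$ and small $s$, both weights are $\asymp s^{-1/2}$. By \eqref{inv}, a displacement of scaled length $h\le1$ changes $s^{-1/2}$ and the $\vb_i$ by $O(h)$, and the $\va_i$ by $O(h\sqrt s)$.

We interleave two such pairs:
\begin{equation}\label{order}
(\cU_1,\cU_2,\cU_3,\cU_4)=\big(\cU_+(z,s),\ Q\cU_+(z',s'),\ \cU_-(z,s),\ Q\cU_-(z',s')\big).
\end{equation}
Write $y=(z,z')$. Let $\varphi(y,s,s')$ be the polynomial expressing $f$ in these coordinates, and put $\sigma(y)=\ip{\mathcal A}{\Omega_5Q\mathcal A'}$.

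\begin{lemma}\label{geom}
There are $\mu,t,s_0>0$ and a compact set $\mathbb K$ of points $y$ such that:
\begin{itemize}
\item[(i)] the map $y\mapsto\T(z,0)+Q\T(z',0)$ is an immersion at every point of $\mathbb K$;
\item[(ii)] $\partial_s\varphi\ge\mu/2$ and $\partial_{s'}\varphi\ge\mu/2$ on $\mathbb K\times[0,s_0]^2$;
\item[(iii)] every minimizer of $\varphi(\cdot,0,0)$ on $\mathbb K$ is an interior point and has $\sigma\ne0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Gamma$ be the circle of points $z$ with $(\va_i,\vb_i)=(\ve_1,\ve_2)$ for $i\le3$ and $(\va_i,\vb_i)=(\vu,0)$ for $i=4,5$, where $\|\vu\|=1$. On $\Gamma$,
\begin{equation}\label{res}
\Y(z):=\X_1-\T(z,0)=\W\circ\J\vu\circ\J\vu-\mu\ve_2^{\circ3}\circ\mathbf I,\qquad
\partial_s\T(z,0)=\ve_2^{\circ3}\circ\vu\circ\vu .
\end{equation}
We choose first $\mu$, then a small neighborhood $\mathbb K$ of $\Gamma\times\Gamma$, and finally $s_0$ and $t$.

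(i) Suppose that a variation $\dot z$ at a point of $\Gamma$ leaves $\T(z,0)$ unchanged to first order. The component orthogonal to the $\va$'s in exactly the modes $i,i'$ gives $\dot\va_i\circ\vb_{i'}+\vb_i\circ\dot\va_{i'}=0$. Hence $\dot\va_4=\dot\va_5=0$. For $i\le3$ we get $\dot\va_i=\alpha_i\vb_i$ with all pairwise sums of the $\alpha_i$ zero. So $\dot\va=0$, and then $\dot\vb=0$.

At $t=0$, a variation of the first pair is a sum of products having at least two of their first three factors in $\mathbb P$. The same holds for the second pair with $\mathbb P^\perp$. The two kinds of variation are therefore orthogonal, and (i) follows by continuity.

(ii) By \eqref{res}, both derivatives equal $\mu$ when $y\in\Gamma\times\Gamma$ and $s=s'=t=0$.

(iii) We first treat one pair near $\Gamma$. Put $\mathcal A_0=\va_1\circ\va_2\circ\va_3$, $\X_0=\W-\mu\ve_2^{\circ3}$, $d_0^2=\sum_{i\le3}\|\va_i-\ve_1\|^2$ and $x=\ip{\va_4}{\va_5}$. Then
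\[
\|P_{\mathcal A}\X_1\|^2=x^2\|P_{\mathcal A_0}\X_0\|^2+2(1-x^2)\ip{\X_0}{\mathcal A_0}^2 .
\]
The immersion property gives $\|\W-P_{\mathcal A_0}\W\|\ge cd_0$, while $\|P_{\mathcal A_0}\ve_2^{\circ3}\|=O(d_0^2)$. For small $\mu$, we thus have $\|P_{\mathcal A_0}\X_0\|^2\le3-cd_0^2$. Also $\ip{\X_0}{\mathcal A_0}=O(d_0)$, so $\|P_{\mathcal A}\X_1\|^2\le3-c(d_0^2+1-x^2)$. Now use
\[
\|\Y(z)\|^2=\|\X_1\|^2-\|P_{\mathcal A}\X_1\|^2+\|P_{\mathcal A}\X_1-\T(z,0)\|^2 .
\]
The last term is the squared distance of $\vb$ from a smooth function of $\va$, and it vanishes on $\Gamma$. Hence $\|\Y(z)\|^2\ge v_0+c\dist(z,\Gamma)^2$, where $v_0=\|\X_1\|^2-3$ is the value on $\Gamma$.

For two pairs,
$\varphi(y,0,0)=\frac12\|\Y(z)\|^2+\frac12\|\Y(z')\|^2+\ip{\Y(z)}{Q\Y(z')}$.
Let $d=\dist(y,\Gamma\times\Gamma)$, and let $(\vu,\vu')$ label a nearest point. We have $\ip{\vv}{\mathbf Q_t\vv'}=t\ip{\vv}{\vv'}$ for $\vv,\vv'\in\mathbb P$. So each inner product in the first three modes is $t$ times a constant, plus $O(d)$. By \eqref{res},
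\[
\ip{\Y(z)}{Q\Y(z')}=3t^3\chi+O(t^2d+d^3),\qquad\chi=\ip{\vu}{\vu'}\ip{\vu}{\J\vu'}\in[-\tfrac12,\tfrac12].
\]
Compare a minimizer with a point having $d=0$ and $\chi=-\frac12$. This gives
\[
cd^2+3t^3(\chi+\tfrac12)\le C(t^2d+d^3).
\]
As $\mathbb K$ is small, $d=O(t^2)$ and $\chi=-\frac12+O(t)$. For small $t$, the minimizer is therefore interior, and $\sigma=-t^3\ip{\vu}{\vu'}^2+O(t^4)=-t^3(\frac12+o(1))\ne0$.
\end{proof}

\subsection{Proof of Theorem \ref{spiral}}

Let $\varphi^*=\min_{\mathbb K}\varphi(\cdot,0,0)$.

\medskip\noindent\textbf{Step 1: the run is trapped.}
Let $\mathbb D$ be the set of feasible points \eqref{order} with $y\in\mathbb K$, $0<s,s'\le s_0$ and $\varphi<\varphi^*+h_0$. As $h_0\to0$, Lemma \ref{geom} shows that $s,s'\to0$ and that $y$ approaches the set of minimizers, uniformly on $\mathbb D$. So $\mathbb D$ is nonempty and relatively open for small $h_0$. At a minimizer, optimality in $\vb,\vb'$ makes the residual orthogonal to the tangent spaces at $\mathcal A$ and $Q\mathcal A'$. These are the limits of the tangent spaces at the $\cU_j$. Hence $\sup_{\mathbb D}g\to0$.

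Choose $\xi>0$ small, and then $h_0$ small. Suppose that $\A^k\in\mathbb D$ and $q_k\le\xi$. The weights are large. So no column is thresholded, and each scaled update is at most $C$ times its projected gradient. Induction over the column updates, using (a) and (b), shows that either sweep moves by $O(g(\cU^k)+\xi)$.

By \eqref{inv}, $\A^{k+1}$ still has coordinates in $\mathbb K\times(0,s_0]^2$. Since $F$ decreases and the support is full, $\A^{k+1}\in\mathbb D$. As $\varphi\ge\varphi^*$ there, \eqref{suff} gives $p_k^2\le Ch_0$. Then \eqref{mem} gives $q_{k+1}\le\xi$. Every run starting in $\mathbb D$ thus stays in $\mathbb D$.

\medskip\noindent\textbf{Step 2: all weights are comparable to the path length.}
On $\mathbb D$, put $h=\varphi-\varphi^*$. We have
\begin{equation}\label{gap}
\tfrac\mu2(s+s')\le h\le\varphi(y,0,0)-\varphi^*+C_1(s+s').
\end{equation}
Since $\|\partial_s\cU\|\le Cs^{-3/2}$, and likewise for $s'$, Lemma \ref{geom}(ii) gives $g\ge c\max\{s,s'\}^{3/2}$. If $C_1(s+s')\ge h/2$, it follows that $g\ge ch^{3/2}$. Otherwise, apply (S5) to $\varphi(\cdot,0,0)$ near its compact set of minimizers. As $\|\partial_y\cU\|\le C\|\cU\|$, we get $C\nu\ge\|\nabla_y\varphi\|\ge ch^\theta-Ch$. So $\nu\ge ch^\theta$, provided that $h_0$ is small.

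Along the run $\liminf\nu_k=0$, and hence $h_k\to0$. Thus $\delta_k=h_k+\kappa q_k^2>0$. If $\delta_k>2h_k$, then $\delta_k\le2\kappa\eta_k^2$. In all cases, for large $k$,
\begin{equation}\label{two}
1\le C\eta_k\big(\delta_k^{-3/2}+\ell_k\delta_k^{-\theta}\big).
\end{equation}
Multiply by $\eta_k$, use \eqref{lyap}, and sum over $k_1\le k<K$, comparing the sums with integrals in $\delta$. This gives
\[
\ell_K-\ell_{k_1}\le C\delta_K^{-1/2}+C\delta_{k_1}^{1-\theta}\ell_K .
\]
For large $k_1$, the last term can be absorbed. By \eqref{gap}, $\delta_k^{-1/2}\le C\rho_j^k\le C\ell_k$. We conclude that
\begin{equation}\label{comp}
\rho_j^k\asymp\ell_k\asymp\delta_k^{-1/2}\to\infty\qquad(j=1,\dots,4).
\end{equation}
Now \eqref{two} gives $\eta_k\ge c\delta_k^{3/2}$, so $\delta_k-\delta_{k+1}\ge c\delta_k^3$ and $\delta_k\le Ck^{-1/2}$. As in the proof of Theorem \ref{main}(ii), $\ell_k=O(k^{1/4})$.

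\medskip\noindent\textbf{Step 3: a limit of density one would fix the directions.}
Suppose that $\T^k\to\T^*$ along a set of density one. By Lemma \ref{geom}(i) and compactness, $\T^*$ has finitely many preimages in $\mathbb K$. Along this set of indices, the coordinates $(\va,\va')$ therefore approach a finite set.

For any $\zeta>0$, their total variation over the indices in $[k,(1+\zeta)k]$ is, for large $k$, at most
\[
C\delta_k^{1/2}\sum_{k\le j\le(1+\zeta)k}\eta_j\le C\delta_k\sqrt{\zeta k}\le C\sqrt\zeta .
\]
Each such window eventually meets the set of density one. So the whole sequence $(\va,\va')$ approaches the finite set. Its steps tend to zero, and hence it converges.

It follows that all normalized columns converge, and $\cU_j^k/\rho_j^k\to\widehat\cU_j$, where $\widehat\cU_3=-\widehat\cU_1$ and $\widehat\cU_4=-\widehat\cU_2$. Since $h_k\to0$, Lemma \ref{geom}(iii) gives $\sigma:=\ip{\widehat\cU_1}{\Omega_5\widehat\cU_2}\ne0$.

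\medskip\noindent\textbf{Step 4: the symmetry forbids fixed directions.}
Consider a cycle in mode $i\in\{4,5\}$ of the sweep producing $\A^{k+1}$. Let $\T,\T^+$ be the fitted tensors before and after it, formed with the frozen blocks. Let $\cH_j$ be the change of the $j$-th term, $\cU_j^+$ its new value, and $l_j$ the number $l$ in its update. In both modes $\ip{\vv}{\J\va^+}=0$. By \eqref{upd}, this says that
\[
\Big\langle\X-\T-\sum_{j'<j}\cH_{j'},\ \Omega_i\cU_j^+\Big\rangle=(1+\varepsilon/l_j)\ip{\cH_j}{\Omega_i\cU_j^+}.
\]
Sum over $j$. By Lemma \ref{grad}, $\T$ and $\T^+$ equal $\T^k+O(\eta_k)$. As $\Omega_i$ is skew, we obtain
\begin{equation}\label{torque}
\sum_j(1+\varepsilon/l_j)\ip{\cH_j}{\Omega_i\cU_j^+}+\sum_{j'<j}\ip{\cH_{j'}}{\Omega_i\cU_j^+}=\ip{\X}{\Omega_i\T^k}+O(\eta_k).
\end{equation}
Average \eqref{torque} over the $m_i$ cycles, add the results for $i=4,5$, and sum over large $k<K$. By \eqref{sym}, the right side is $O(\ell_K)$.

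On the left, replace the normalized frozen columns, the directions of the $\cU_j^+$ and the numbers $1+\varepsilon/l_j$ by their limits. Replace the norms of the frozen last columns and of the $\cU_j^+$ by the weights $\rho_j^k$. The error is $o(\eta_k\ell_k)$ at iteration $k$, and so $o(\ell_K^2)$ in total. The column increments now telescope over the cycles. Below, $\Delta$ denotes the increment from $k$ to $k+1$.

Each term from mode $4$ is a fixed linear functional of $\sum_k\rho_j^k\rho_{j'}^k\,\Delta\va_{j'}^{(4),k}$. The column converges and $|\Delta(\rho_j^k\rho_{j'}^k)|\le C\eta_k\ell_k$. Subtracting the limit of the column and summing by parts shows that this sum is $o(\ell_K^2)$.

Each term from mode $5$ is a fixed linear functional of $\sum_k\rho_j^k\,\Delta\va_{j'}^{(5),k}$. Here $\va_{j'}^{(5),k}=\rho_{j'}^k\widehat\va_{j'}+o(\ell_k)$ for a fixed unit vector $\widehat\va_{j'}$. By summation by parts, the remainder again contributes $o(\ell_K^2)$. The main terms with $j'=j$ vanish because $\Omega_5$ is skew. We are left with
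\[
\sum_{k<K}\ \sum_{j'<j}\ip{\widehat\cU_{j'}}{\Omega_5\widehat\cU_j}\,\rho_j^k\,\Delta\rho_{j'}^k=o(\ell_K^2).
\]
The sums $\cU_1+\cU_3$ and $\cU_2+\cU_4$ are bounded, so $\rho_2-\rho_4=O(1)$. The inner sum therefore equals
\[
\sigma\big(\rho_2\Delta\rho_1-\rho_4\Delta\rho_1+\rho_3\Delta\rho_2+\rho_4\Delta\rho_3\big)=\sigma\,\Delta(\rho_2\rho_3)+O(\eta_k).
\]
Hence $\sigma\rho_2^K\rho_3^K=o(\ell_K^2)$. This contradicts \eqref{comp} and $\sigma\ne0$.\qed

\section{Conclusions}\label{sec6}

The factors in the group sparse CP model may diverge, and their accumulation points then give no information about the algorithm. For almost every tensor, the fitted tensors nevertheless single out one stationary tensor, which their averages and a natural stopping rule recover at a polynomial rate. The example of Section \ref{sec5} shows that the restriction to almost every tensor is necessary.

Two cases remain open. First, for $\X\notin\mathbb B$, we have not excluded a sparse subsequence that stays away from $\T^*$ when both conditions in Theorem \ref{main}(iv) fail. Second, our analysis does not cover unbounded runs that combine the original acceptance test with $\gamma>\gamma_0$. Explicit values of the exponent $\beta$ would also be of interest.

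\end{document}
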